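# Audited Pooling: Optimal Contextual Pricing on Doubling Metrics When Smoothness and Demand Sharing Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual pricing algorithms are usually told how smoothly valuations vary, and that one noise law is shared by all contexts. With this information, Intrinsic-VAPE obtains regret $\tilde O(T^{(m+2\beta)/(m+3\beta)})$ for $\beta$-Hölder valuations in doubling dimension $m$. We remove both pieces of prior knowledge and improve the rate. On every context sequence fixed in advance, one polynomial-time policy has regret $\tilde O(T^{(m+\beta)/(m+2\beta)})$ when the noise is shared. It also attains the minimax rate when the noise law varies with the context, at every strength of that variation. The policy knows neither the dimension, nor the smoothness, nor whether sharing holds, and the noise may have atoms. When contexts react to past prices, the same rates are attainable with one tuning parameter. For shared noise and $m\ge2$ we determine, up to logarithms, the unavoidable cost of choosing that parameter without knowing $\beta$.

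## Table of Contents

1. Introduction
2. Model
3. From price increments to sale probabilities
4. Audited Pooling: shared measurements and randomized duels
5. Main theorems: optimal rates and the limits of adaptation
6. Proofs of the upper bounds: why few measurements and few duels suffice
7. Proofs of the lower bounds: fixed and reactive arrivals
8. Extensions and limitations
9. Conclusion and open problems

## 1 Introduction

A platform that prices from embeddings must decide how far a sale at one context should influence the price at another. This involves two judgments. One is how quickly the *level* of willingness to pay changes with the context. The other is whether the *shape* of demand around that level is the same everywhere. Regret analyses normally supply both answers to the seller.

Our reference point is Intrinsic-VAPE [1], which carries the VAPE algorithm of Tullii, Gaucher, Merlis and Perchet [2] to doubling metrics. It assumes one noise law with a Lipschitz distribution function, uses the smoothness and dimension for tuning, and conjectures that its exponent $(m+2\beta)/(m+3\beta)$ is minimax optimal. Its bottleneck is calibration. Random prices cost $\epsilon^{-2}$ per cell at accuracy $\epsilon$, as much as solving a separate pricing problem in every cell [3].

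We know of no better published exponent for this model. Gong, You and Zhang [4] treat general valuation classes through uniform exploration, with i.i.d. contexts and Lipschitz noise. Xu and Wang [5] allow atoms, for linear valuations and well-conditioned i.i.d. contexts. The faster rates of Chen and Gallego [6] require locally quadratic revenue.

Our main contribution is a policy that finds out by itself how much pooling is justified. Under shared noise it reaches the exponent $(m+\beta)/(m+2\beta)$ of two-armed bandits with covariates [7], which refutes the conjecture in [1]. The old exponent turns out to be the minimax exponent when the noise law varies as freely as the level. The same policy is optimal there and in between, on every fixed context sequence. This contrasts with known obstacles to adaptation, which concern smoothness in the action [8, 9], margin conditions [10], or general policy classes [11].

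Our second contribution concerns contexts that react to the seller, as permitted in [2]. Here adaptation has a polynomial cost. We identify the resulting frontier, which has the form found by Hadiji [9] for continuum-armed bandits.

Several ideas come from earlier work:

- Marking prices down to cope with atoms appears in [5].
- Our sparse graphs are greedy spanners [12], and the random scheduling of measurements is in the spirit of Write-All algorithms [13].
- Eliminating a learner that violates its own regret bound, and running rivals on random subsamples, come from model selection [14, 15]. So does the principle that testing a model can be cheaper than fitting it [16].
- Our audit divides its effort among scales by Levin's work-investment strategy [17].
- The reactive lower bound uses a discrete form of posterior matching [18].

**Roadmap.** Sections 2 and 3 give the model and a score that transfers between contexts. Section 4 describes the policy, and Section 5 states the results. Sections 6 and 7 prove them. Sections 8 and 9 discuss their scope.

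## 2 Model

### 2.1 Interaction and benchmark

In round $t\le T$, where $T\ge2$, the seller sees $x_t\in\mathcal X$, posts $p_t\in[0,1]$, and observes $o_t=\mathbf 1\{p_t\le y_t\}$. The valuation is

$$y_t=g(x_t)+\xi_t,\qquad |y_t|\le1 .$$

Conditionally on the past, $x_t$ and $p_t$, the noise $\xi_t$ has an unknown law $F_{x_t}$. It need not be centered or continuous.

We identify a valuation law with its demand curve $D(p)=\mathbb P(y\ge p)$, and write $V(D)=\max_{p\in[0,1]}pD(p)$. With $D_t$ the curve in round $t$, regret is

$$R_T=\sum_{t=1}^T\big(V(D_t)-p_tD_t(p_t)\big).$$

Contexts are *fixed* if they form an arbitrary sequence chosen in advance, unknown to the seller. They are *reactive* if $x_t$ may depend on the instance, on past prices and outcomes, and on private randomness.

### 2.2 Regularity of levels and shapes

The seller can evaluate a metric $\rho\le1$ and a pseudometric $\rho'\le\rho$. The default is $\rho'=\rho$. A smaller $\rho'$ expresses that the noise ignores some features. Their doubling dimensions are at most $m\ge1$ and $m'\ge1$. That is, each ball is covered by $2^m$ (respectively $2^{m'}$) balls of half the radius.

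The Lévy distance $d_L(D,D')$ is the least $\epsilon$ such that $D'(p-\epsilon)\ge D(p)-\epsilon$ and $D(p-\epsilon)\ge D'(p)-\epsilon$ for all real $p$. Lowering an optimal price by this amount shows that $|V(D)-V(D')|\le2d_L(D,D')$. For an unknown $\beta\in(0,1]$ we assume

$$|g(x)-g(x')|\le L_g\,\rho(x,x')^\beta,\qquad d_L(F_x,F_{x'})\le L_F\,\rho'(x,x')^\beta. \tag{1}$$

After rescaling, the model of [1] is the case $L_F=0$, with the further requirement of centered noise having a Lipschitz distribution function.

Throughout, $\lambda=\lceil3\log_2T\rceil$, and $C,c$ are positive absolute constants that may change between lines. A *dyadic* number is an integer power of two.

## 3 From price increments to sale probabilities

**Cells and segments.** Fix radii $r\le r'$. A context joins the earliest *cell* whose center is within $\rho$-distance $r$, or else becomes the center of a new cell. Cell centers are grouped into *segments* by the same rule, using $\rho'$ and $r'$.

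Cells then have $\rho$-diameter at most $2r$, and segments have $\rho'$-diameter at most $4r'$. Since centers are separated, for dyadic radii the numbers of cells and segments satisfy

$$N\le(2/r)^m,\qquad N'\le(2/r')^{m'}. \tag{2}$$

At radius $1$ there is just one cell, or one segment.

Call a set of rounds *$\epsilon$-regular* if all its noise laws are within Lévy distance $\epsilon/2$ of each other, and $g$ varies by at most $\epsilon/2$ among its rounds in any one cell.

A *design* consists of an online rule assigning contexts to cells and cells to segments, together with a dyadic tolerance $\epsilon\in[T^{-1/3},1]$. It is *accurate* if the rounds of each segment are $\epsilon$-regular. Its *size* is $N/\epsilon+N'/\epsilon^2$.

**A score that transfers.** We index decisions by a target sale probability $q\in(0,1]$, which has the same meaning in every cell and so needs no calibration. Define

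$$\phi_q(p,d)=qp-2(q-d)_+,\qquad S_D(q)=\max_{|p|\le1}\phi_q(p,D(p)).$$

The maximum exists because $D$ is upper semicontinuous.

**Lemma 1.** *Let $D,D'$ be laws on $[-1,1]$.*

*(a) For $p,d\in[0,1]$, $\phi_q(p,d)\le pd-(q-d)_+$. The function $S_D$ is $3$-Lipschitz and at most $V(D)$. If $V(D)>0$ and $p^*$ is optimal, then $S_D(q^*)=V(D)$ at $q^*=D(p^*)$.*

*(b) If $d_L(D',D(\cdot-w))\le\epsilon$ and $S_D(q)>2\epsilon-q$, then $S_{D'}(q)\ge S_D(q)+qw-3\epsilon$.*

*Proof.* (a) We have $qp\le pd+(q-d)_+$. Negative prices have negative scores, each $\phi_q(p,d)$ is $3$-Lipschitz in $q$, and $\phi_{q^*}(p^*,q^*)=V(D)$.

(b) A maximizer $p$ for $D$ has $D(p)>\epsilon$, since otherwise $S_D(q)\le 2\epsilon-q$. Then $p'=p+w-\epsilon$ satisfies $D'(p')\ge D(p)-\epsilon>0$, so $p'\le1$. Evaluate the score of $D'$ at $\max(p',-1)$. ∎

Thus $S_D(q)/q$ is approximately a cell effect plus an effect of $q$. Alternating sums of measured values will predict unmeasured ones.

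## 4 Audited Pooling: shared measurements and randomized duels

### 4.1 Module I: pooling within a segment

The routine $\mathrm{Pool}(\epsilon)$ serves one segment. Each cell runs its own program, which pauses when it needs an offer and resumes as soon as it receives the outcome. Every cell therefore has a *standing price*, initially $0$.

If $30\lambda\epsilon>1$, the routine always posts $0$. Otherwise each cell passes through stages $h=1,\frac12,\dots,h_*$, where $h_*$ is the least dyadic number that is at least $30\lambda\epsilon$. At stage $h$, put

$$\eta=h/(30\lambda)\ge\epsilon,\qquad n_h=\lceil\lambda/\eta^2\rceil,$$

and use the grid $h\mathbb Z\cap(0,1]$. The cell enters with a revenue estimate $\hat V$, equal to $0$ at the first stage.

**Measuring a grid point $q$.** Offer each $p\in[0,1]$ with $qp\in\eta\mathbb Z$ and $|qp-\hat V|\le100h$ up to $n_h$ times. Drop $p$ as soon as its sale frequency $\hat d$ after $k$ offers satisfies $\hat d+\sqrt{\lambda/k}<q-81h$. Return $\hat s$, the maximum of $0$ and the values $\phi_q(p,\hat d)$ of the undropped prices.

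**Shared graphs.** For each stage and each band $(2^{-j-1},2^{-j}]$, keep a weighted bipartite graph between cells and the grid points in that band. It starts with no edges. A pair $(i,q)$ is *linked* if a path of at most $2\lambda$ edges joins cell $i$ to $q$. If a shortest such path has weights $w_1,\dots,w_{2k-1}$, set

$$\hat S_i(q)=q\,(w_1-w_2+\dots+w_{2k-1}).$$

**One stage in cell $i$.**

1. If $\hat V\le64h$, offer price $0$ for $n_h$ rounds, and take as candidates all grid points not exceeding the sale frequency. Otherwise take all grid points within $5h$ of a previous-stage candidate whose estimate was at least $\hat V-16h$.
2. While some candidate is unlinked, draw one uniformly from the unlinked candidates and measure it. If it is still unlinked when the measurement ends, add the edge $(i,q)$ with weight $\hat s/q$.
3. Compute $\hat S_i(q)$ for all candidates. Pass the maximum of these values and $0$ to the next stage as $\hat V$.

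After stage $h_*$, the cell posts $0$ forever if that maximum is $0$. Otherwise it makes one more stage-$h_*$ measurement, of its best candidate. It then posts $(p-2\epsilon)_+$ forever, where $p$ attains $\hat s$, or $p=0$ if $\hat s=0$.

The *learner* of a design runs one copy of $\mathrm{Pool}(\epsilon)$ per segment.

### 4.2 Module II: duels against an incumbent

Take a list of $M$ designs with tolerances $\epsilon_1\le\dots\le\epsilon_M$. Put $K=M\lambda$ and $\Lambda=C_0\lambda^6$, for a large absolute constant $C_0$.

The policy runs in epochs. In epoch $k$, a fresh learner of design $k$ is the *incumbent*. It faces at most $K$ *tests*, and the epoch ends when a test raises an alarm. Test $a$ has a rate $\sigma_a\le1$ and a stake $b_a\ge1$. It holds *duels* on disjoint sets of rounds called *panels*, each duel with a fresh *challenger*.

After seeing $x_t$, draw $J_t$ independently, with

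$$\mathbb P(J_t=0)=\tfrac12,\qquad \mathbb P(J_t=a)=\sigma_a/(2K),$$

and the remaining mass on a blank symbol. If $J_t=a$ and round $t$ belongs to a running duel of test $a$, post that challenger's standing price and give it the outcome. Otherwise post the incumbent's standing price. The incumbent receives the outcome only when $J_t=0$.

A duel of test $a$ on panel $P$ keeps the running sum

$$Z=\sum_{t\in P}\Big(\mathbf 1\{J_t=a\}-\frac{\sigma_a}{K}\mathbf 1\{J_t=0\}\Big)p_to_t .$$

It stops with a *win* when $Z>2\Lambda b_a$, and with a *loss* when $Z<-2\Lambda b_a$.

### 4.3 Module III: where duels are held

**The untuned policy.** Consider a design $j>k$, and write $\epsilon=\epsilon_j$. From the start of the epoch, cut each cell's rounds into consecutive blocks of $\epsilon^{-2}$ rounds. Within each segment, group blocks in order of opening into panels of $1/\epsilon$ blocks. A panel has at most $\epsilon^{-3}$ rounds and meets at most $1/\epsilon$ cells.

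For each dyadic $\delta\in[\epsilon,1]$ there is a test with

$$\sigma=(\epsilon/\delta)^2,\qquad b=\frac1{\epsilon\delta},\qquad \nu=\frac{T\epsilon^4}{\delta},\qquad \alpha=\min\{1,\lambda/\nu\}.$$

It selects each of the first $\lfloor2T\epsilon^3\rfloor$ panels independently with probability $\alpha$, and holds a duel there with challenger $\mathrm{Pool}(\delta)$. It raises an alarm once it has more than $4\alpha\nu$ wins. Fine tests inspect a few panels closely, while coarse tests inspect many panels cheaply.

**The policy with budget $R\in[T^{2/3},T]$.** Keep only designs with tolerance at least $R/T$. Each design $j>k$ gives one test, whose only panel is the whole epoch. Its challenger is a fresh learner of design $j$, with $\sigma=R/(T\epsilon_j)$ and $b=R$. A win raises the alarm.

Both policies use the designs of Section 3, with all allowed tolerances and all dyadic radii $1/T\le r\le r'\le1$. Hence $M\le C\lambda^3$, and the running time is polynomial in $T$.

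## 5 Main theorems: optimal rates and the limits of adaptation

Define

$$\Phi=T^{\frac{m+\beta}{m+2\beta}}+L_F^{\frac{m'}{m'+3\beta}}\,T^{\frac{m'+2\beta}{m'+3\beta}},\qquad L=1+L_g+L_F .$$

**Theorem 1 (fixed contexts).** *The untuned policy uses only $T$, $\rho$ and $\rho'$. On every instance satisfying (1) and every fixed context sequence, with probability at least $1-1/T$,*

$$R_T\le C\lambda^{14}L\,\Phi .$$

**Theorem 2 (reactive contexts).** *Under (1), the policy with budget $R$ satisfies, with probability at least $1-1/T$,*

$$R_T\le C\lambda^{14}\Big(R+L\,TR^{-\frac{\beta}{m+\beta}}+L_F^{\frac{m'}{m'+2\beta}}\,TR^{-\frac{\beta}{m'+2\beta}}\Big).$$

*In particular, $R=\min(T,\Phi)$ gives $R_T\le C\lambda^{14}L\,\Phi$.*

For the lower bounds, take integers $m\ge m'\ge1$ and $\mathcal X=[0,1]^m$. Let $\rho$ be the sup distance, and $\rho'$ the sup distance on the first $m'$ coordinates. Call an instance *standard* if $L_g=1$, $L_F=0$, and the noise is centered with a $10$-Lipschitz distribution function. Standard instances belong to the model of [1].

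**Theorem 3 (optimality).** *Let $L_g=1$ and $0\le L_F\le1$. Every policy has $\mathbb ER_T\ge c_m\Phi$ on some instance satisfying (1) with fixed contexts, where $c_m>0$ depends only on $m$. For $L_F=0$ the instance can be taken standard.*

**Theorem 4 (cost of adaptation).** *Let $m>2\beta$, let $T$ be large, and let $1\le R\le T$. Suppose a policy has $\mathbb ER_T\le R$ on all standard instances with constant $g$ and reactive contexts. Then on some standard $\beta$-Hölder instance with reactive contexts,*

$$\mathbb ER_T\ge TR^{-\frac{\beta}{m+\beta}}\big/(\log T)^{C_{m,\beta}} .$$

**Comparison with Intrinsic-VAPE.** For $L_F=0$, Theorems 1 and 2 improve the exponent of [1] for every $m\ge1$ and $\beta\le1$. With Lipschitz valuations, it falls from $3/4$ to $2/3$ at $m=1$, and from $4/5$ to $3/4$ at $m=2$.

**How much sharing is needed.** For $L_F=1$, the shared-noise rate survives exactly when $m'\le m-\beta$. On a cube, the noise law may therefore depend on all coordinates but one at no cost. For $m'=m$, the minimax exponent is that of [1].

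**The reactive frontier.** Take shared noise and $m\ge2$. Let $R$ be a policy's worst-case expected regret at $\beta=1$. The Hölder classes are nested, so Theorem 4 forces regret $\tilde\Omega(R+TR^{-\beta/(m+\beta)})$ at each $\beta<1$. Theorem 2 attains this for all $\beta$ simultaneously. In particular, a policy that is optimal at $\beta=1$ is polynomially suboptimal at every $\beta<1$.

## 6 Proofs of the upper bounds: why few measurements and few duels suffice

The upper bounds follow from two propositions.

**Proposition 1.** *Give $\mathrm{Pool}(\epsilon)$, with $\epsilon\in[1/T,1]$, at most $T$ rounds chosen in any nonanticipating way. With probability at least $1-3T^{-6}$, the following holds for all $n$ and $N$. If its first $n$ rounds are $\epsilon$-regular and meet at most $N$ cells, its regret on them is at most*

$$C\lambda^5\big(n\epsilon+N/\epsilon+\epsilon^{-2}\big).$$

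Call a design *valid* if it is accurate and its size is at most $T\epsilon$ (untuned policy) or at most $R$ (budgeted policy).

**Proposition 2.** *Run the untuned policy on fixed contexts, or the budgeted policy on reactive contexts, with any list of $M$ designs. With probability at least $1-1/T$, every valid design $j$ satisfies $R_T\le CM^2\lambda^8\,T\epsilon_j$.*

Steps 0–3 prove Proposition 1, and Steps 4–5 prove Proposition 2.

**Step 0: the concentration event.** A *run* is a cell's series of offers at one price, within a measurement or a zero-price test. Apply Hoeffding–Azuma to each of at most $T^2$ pairs (run, length $k$). With probability at least $1-2T^{-6}$, every sale frequency is within $\sqrt{\lambda/k}$ of the average conditional sale probability. Work on this event.

Let $D^i$ and $v_i$ be the demand curve and the value of $g$ in the first round of cell $i$. Regularity gives $d_L(D^j,D^i(\cdot-v_j+v_i))\le\epsilon$ for any two cells. It also gives, in every round of cell $i$,

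$$D^i(p+\epsilon)-\epsilon\le D_t(p)\le D^i(p-\epsilon)+\epsilon. \tag{3}$$

Write $S_i=S_{D^i}$. When the cell is fixed, write $S,V,p^*,q^*$ for the quantities attached to $D^i$.

**Step 1: all estimates are accurate.** We prove the following for every cell and stage, by induction over time.

- (i) On entry, $V-14h\le\hat V\le V+2h$.
- (ii) Every candidate has $S(q)\ge\max(V-80h,-5\eta)$. If $V>2h$, some candidate is within $2h$ of $q^*$.
- (iii) Every completed measurement has $|\hat s-S(q)|\le6\eta$.
- (iv) Every candidate's estimate has $|\hat S_i(q)-S(q)|\le h$.

*Claim (i).* This is trivial at $h=1$. By (ii), (iv) and Lemma 1(a), the output of stage $h$ lies in $[V-7h,V+h]$. That is (i) at stage $h/2$.

*Claim (ii).* Suppose first that $\hat V\le64h$, so $V\le78h$. By (3), the zero-price frequency lies in $[D^i(\epsilon)-2\eta,\ D^i(-\epsilon)+2\eta]$. Evaluating the score at $p=-\epsilon$ gives $S(q)\ge-5\eta\ge V-80h$ for every candidate. If $V>2h$, then $p^*,q^*>2h$, and so $q^*\le D^i(\epsilon)$. The largest grid point not exceeding $q^*-2\eta$ is then a candidate within $2h$ of $q^*$.

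Suppose next that $\hat V>64h$, so $V>62h$. Some previous-stage candidate lies within $4h$ of $q^*$, and its estimate is at least $V-14h\ge\hat V-16h$. Hence $\lceil q^*/h\rceil h$ is a candidate. Any previous candidate with estimate at least $\hat V-16h$ has score at least $V-32h$. All new candidates therefore have score at least $V-47h>0$.

*Claim (iii).* For an undropped price, (3) gives

$$\phi_q(p,\hat d)\le\phi_q\big(p-\epsilon,D^i(p-\epsilon)\big)+5\eta\le S(q)+5\eta .$$

Also $0\le S(q)+5\eta$, so $\hat s\le S(q)+5\eta$.

The lower bound is trivial if $S(q)\le\epsilon$. Otherwise a maximizer $p^\circ$ of the score exceeds $\epsilon$. Lemma 1(a) yields

$$(q-D^i(p^\circ))_+\le V-S(q)\le80h,\qquad qp^\circ\in[S(q),\,2V-S(q)].$$

Take the largest $p\le p^\circ-\epsilon$ with $qp\in\eta\mathbb Z$. Then $p\ge0$, $qp\ge qp^\circ-2\eta$ and $|qp-\hat V|\le100h$, so $p$ is offered. Its sale probabilities are at least $D^i(p^\circ)-\epsilon\ge q-81h$, so it is never dropped. Its empirical score is at least $S(q)-6\eta$.

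*Claim (iv).* Let the path be $i=i_1,q_1,i_2,\dots,i_k,q_k=q$, and put $i_{k+1}=i$. Each $q_l$ is a candidate of both $i_l$ and $i_{l+1}$. Since $-5\eta>2\epsilon-h$, Lemma 1(b) applies in both directions:

$$\big|S_{i_l}(q_l)-S_{i_{l+1}}(q_l)-q_l(v_{i_l}-v_{i_{l+1}})\big|\le3\epsilon .$$

Divide by $q_l$ and sum over $l\le k$, so that the levels cancel. Each edge weight has error at most $6\eta/q_l$ by (iii). Since $q/q_l\le2$ and $k\le\lambda$, the total error is at most $2(3\lambda\epsilon+12\lambda\eta)\le h$.

**Step 2: each measurement is cheap.** Consider a run of $k\le n_h$ offers at price $p$ in a measurement, finished or not. Each offer has regret at most

$$V+2\epsilon-pD_t(p)\le115h+p\,(q-D_t(p)).$$

The price survived its first $k-1$ offers, so $\sum_t(q-D_t(p))\le1+81hk+2\sqrt{\lambda k}$. The run therefore costs at most $C\lambda^3/h$. A measurement uses at most $C\lambda$ prices and costs at most $C\lambda^4/h$. A zero-price test costs at most $79hn_h\le C\lambda^3/h$.

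Now consider the final price, with $h=h_*$. If the last stage outputs $0$, then $V\le7h$. Otherwise its best candidate has score at least $V-8h$, so $\hat s\ge V-8h-6\eta$. If $p<2\epsilon$, then $\hat s\le2\eta$. If $p\ge2\epsilon$, then (3) gives $D_t(p-2\epsilon)\ge\hat d-3\eta$, so revenue is at least $p\hat d-5\eta\ge\hat s-5\eta$. In every case the regret per round is at most $9h_*$.

**Step 3: few measurements are started.** Fix a stage. By the insertion rule, its graphs have no cycle of length at most $2\lambda$. A subgraph of minimum degree three would then have more than $2^\lambda$ vertices, whereas each graph has at most $2T$. Repeatedly deleting a vertex of degree at most two shows that the stage has at most $2u$ edges in total, where $u=N\lambda+1/h$.

Measurements may outnumber edges, because a pair can become linked while it is being measured. The random draws control this waste.

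Number the cells in order of appearance, and fix a deterministic sequence $\mathbf e$ of at most $2u$ potential edges. The *rank* of $(i,q)$ is the length of the shortest prefix of $\mathbf e$ that links it, possibly infinite. Call a draw from a set $U$ *good for $\mathbf e$* if at least half of $U$ has rank no larger than the drawn point. Given the past, each draw is good with probability at least $1/2$.

Put $k=16\lambda(u+1)$. By Hoeffding–Azuma, the probability that $k$ draws occur and at most $k/4$ of the first $k$ are good is at most $e^{-k/8}$. There are at most $(T^2+1)^{2u}\le e^{2u\lambda}$ sequences. So with probability at least $1-T^{-6}$, this happens for no sequence, no stage and no $N\le T$.

Now take $\mathbf e$ to be the edges actually inserted during the first $n$ rounds. When the measurement of a good draw ends, its pair is linked, and so is every pair of no larger rank. The cell's set of unlinked candidates has therefore at least halved. Each cell makes at most $1+\log_2(1/h)\le\lambda$ good draws. Since $N\lambda\le k/4$, fewer than $k$ draws occur.

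Including zero-price tests and final measurements, the total regret is at most

$$9nh_*+\sum_{h\ge h_*}C\lambda\Big(N\lambda+\frac1h\Big)\frac{\lambda^4}{h}.$$

As $30\lambda\epsilon\le h_*<60\lambda\epsilon$, this proves Proposition 1. The case $30\lambda\epsilon>1$ is trivial. ∎

**Step 4: what a duel certifies.** We may assume $M^2\lambda^8\le T^{1/3}$, since otherwise Proposition 2 is trivial. Below we use $O(T^2)$ events, each failing with probability $O(T^{-6})$ conditionally on the start of its epoch. Their total failure probability is at most $1/T$.

Fix an epoch. Let $\Delta_t\ge0$ be the regret of the incumbent's standing price in round $t$, whether or not that price is posted. Let $A$ and $A_P$ be the running sums of $\Delta_t$ over the epoch and over a panel $P$. If the incumbent's design $k$ is valid, Proposition 1 bounds the sum over rounds with $J_t=0$. Hoeffding–Azuma then gives

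$$A\le C\lambda^5T\epsilon_k+C\sqrt{\lambda T}\le\Lambda T\epsilon_k. \tag{4}$$

In a duel, let $E\ge0$ be the challenger's regret on the rounds it prices. Until the duel stops, $Z+E-\frac{\sigma}{2K}A_P$ is a martingale. Indeed, the conditional mean of its increment is

$$\frac\sigma{2K}\Big(V(D_t)-\big(V(D_t)-\Delta_t\big)-\Delta_t\Big)=0 .$$

Its increments are at most $2$ in absolute value and have conditional variance at most $3\sigma$. Both policies have $\sigma|P|\le b^2$. Freedman's inequality therefore gives, throughout the duel,

$$\Big|Z+E-\frac{\sigma}{2K}A_P\Big|\le\Lambda b. \tag{5}$$

If the challenger comes from a valid design, then $E\le\Lambda b$. In the untuned policy, a Chernoff bound shows that it prices at most $C\lambda\epsilon^{-1}\delta^{-2}$ rounds. These are $\delta$-regular and meet at most $1/\epsilon$ cells, so Proposition 1 gives $E\le C\lambda^6/(\epsilon\delta)$. In the budgeted policy it prices at most $C\lambda R/\epsilon_j$ rounds and its design has size at most $R$, so $E\le C\lambda^6R$.

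With the stopping rule, (5) has three consequences.

- (D1) A win implies $A_P>2K\Lambda b/\sigma$.
- (D2) A challenger from a valid design never loses. As long as it has not won, $A_P\le8K\Lambda b/\sigma$.
- (D3) Every challenger has $E\le\frac{\sigma}{2K}A_P+4\Lambda b$.

The panels of one test are disjoint. By (D3), the regret of the epoch is at most

$$\tfrac32A+4\Lambda\sum_{\text{duels}}b. \tag{6}$$

**Step 5: the audit ends bad epochs and spares valid ones.** Let $j$ be a valid design.

*Budgeted policy.* A test from design $j'$ has $b/\sigma=T\epsilon_{j'}$. By (4) and (D1), epoch $j$ never raises an alarm. In an earlier epoch, (D2) gives $A\le8K\Lambda T\epsilon_j+1$. The stakes of an epoch sum to at most $MR\le MT\epsilon_j$. Summing (6) over at most $M$ epochs proves the claim.

*Untuned policy.* Contexts are fixed, so all valuations can be drawn in advance. Imagine that the incumbent continues until time $T$. Its prices depend only on the valuations, its own coins and the indicators $\mathbf 1\{J_t=0\}$. Hence **the whole sequence $(\Delta_t)$ is independent of which panels are selected**. Condition on that sequence.

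In epoch $j$, consider any test. By (4) and (D1), a win is possible only on a fixed set of at most $\nu$ panels, because $b/\sigma=\delta\epsilon^{-3}$ and $\epsilon\ge\epsilon_j$. At most $4\alpha\nu$ of these are selected. This is certain if $\alpha=1$. Otherwise it follows from a Chernoff bound, since $\alpha\nu=\lambda$. So epoch $j$ never raises an alarm.

In an earlier epoch, consider the tests of design $j$, with $\epsilon=\epsilon_j$. The design has at most $N'+\epsilon(N+T\epsilon^2)\le2T\epsilon^3$ panels, so all are eligible. For each time and each $\delta$, call a panel *heavy* if $A_P>8K\Lambda\delta\epsilon^{-3}$. If at least $16\nu$ panels are heavy, more than $4\alpha\nu$ of them are selected, again with certainty or by a Chernoff bound. By (D2) they have all produced wins, so the alarm has been raised.

Before the alarm, then, fewer than $16T\epsilon^4/\delta$ panels are heavy at each $\delta$. Group the panels dyadically by $A_P\le\epsilon^{-3}$, and add one for the last round:

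$$A\le1+2T\epsilon^3\cdot8K\Lambda\epsilon^{-2}+\sum_\delta\frac{16T\epsilon^4}{\delta}\cdot16K\Lambda\delta\epsilon^{-3}\le CK\Lambda\lambda\,T\epsilon_j .$$

Finally, a test of any design with tolerance $\epsilon$ selects at most $8\lambda\delta/\epsilon$ panels, by a Chernoff bound. Its stakes sum to at most $8\lambda\epsilon^{-2}\le8\lambda T^{2/3}\le8\lambda T\epsilon_j$. Summing (6) over at most $M$ epochs proves Proposition 2. ∎

**Step 6: choose a design.** Radii $r\le r'$ give an accurate design whenever $\epsilon\ge4L_gr^\beta+8L_F(r')^\beta$. Given $u\in[1/T,1]$ and $u'\in(0,\infty]$, round $2u$ and $2\max(u,u')$ up to dyadic numbers, and cap them at $1$, to obtain $r$ and $r'$. By (2), $N\le u^{-m}$ and $N'\le\max(1,(u')^{-m'})$. Accuracy holds once

$$\epsilon\ge C\big(Lu^\beta+L_F(u')^\beta\big), \tag{7}$$

where the last term is read as $0$ if $L_F=0$.

For Theorem 1, the size condition holds when $\epsilon\ge\max\{(2N/T)^{1/2},(2N'/T)^{1/3}\}$. Take $u=T^{-1/(m+2\beta)}$ and $u'=(L_F^3T)^{-1/(m'+3\beta)}$. Since $m\ge\beta$, we have $T^{2/3}\le\Phi$. So these conditions and (7) hold for a dyadic $\epsilon\le CL\Phi/T$.

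For Theorem 2 we need $\epsilon\ge\max\{R/T,\ 2N/R,\ (2N'/R)^{1/2}\}$. Take $u=R^{-1/(m+\beta)}$ and $u'=(L_F^2R)^{-1/(m'+2\beta)}$, and note that $R^{-1/2}\le R/T$.

In either case the theorem is trivial if the resulting $\epsilon$ exceeds $1$. Otherwise it follows from Proposition 2 with $M\le C\lambda^3$. ∎

## 7 Proofs of the lower bounds: fixed and reactive arrivals

Symbols introduced in this section are local to it. Let $Y$ take values in $[0.1,0.8]$, with demand curve

$$G(p)=\begin{cases}1-50(p-0.1)^2,&0.1\le p\le0.2,\\ 1/2,&0.2\le p\le0.7,\\ 50(0.8-p)^2,&0.7\le p\le0.8.\end{cases}$$

Then $\mathbb EY=0.45$ and $G$ is $10$-Lipschitz. Both $\sqrt G$ and $\sqrt{1-G}$ are $\sqrt{50}$-Lipschitz. For valuation $Y+v$ with $0\le v\le0.01$, the optimal price is $0.7+v$, and

$$\text{the regret of price }p\text{ is at least }|p-0.7-v|/6. \tag{8}$$

To see this, note that revenue is at most $0.21$ below $0.2+v$, and equals $p/2$ from there to $0.7+v$. At $p=0.7+v+z$ with $0\le z\le0.1$, it is at most $p(1-10z)/2\le(0.7+v)/2-3z$. Beyond that it is zero.

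We specify $g$ on finite sets. McShane's extension, clipped to the original range, preserves the Hölder constant.

### 7.1 Proof of Theorem 3

**The first term.** Take $a^m$ points at mutual distance at least $1/a$, where $a=\lfloor T^{1/(m+2\beta)}\rfloor$. Present each for $n=\lfloor T/a^m\rfloor$ consecutive rounds. Put $s=n^{-1/2}/100\le a^{-\beta}$. Use noise $Y-0.45$, and let $g$ equal $0.45$ or $0.45+s$ at each point, by independent fair coins.

At any price, the two outcome laws have Hellinger affinity at least $1-50s^2$. Over $n$ adaptive rounds the affinity is at least $1-1/200$, so the total variation distance is at most $0.1$. By (8), the two regrets of any price sum to at least $s/6$. The expected regret is thus at least $ca^mns\ge c_mT^{(m+\beta)/(m+2\beta)}$.

**The second term.** This term is at most $T^{2/3}$ when $L_F^3T<1$, so assume otherwise. We replicate the construction of Kleinberg and Leighton [3]. Set $g=0$ and

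$$a=\lfloor(L_F^3T)^{1/(m'+3\beta)}\rfloor,\quad n=\lfloor T/a^{m'}\rfloor,\quad \kappa=\lceil2n^{1/3}\rceil,\quad \zeta=1/(8\kappa).$$

The base law $F_0$ has mass $1/2$ at $0$. The rest lies on the points $p_k=(1+k/\kappa)/2$, $0\le k\le\kappa$, with demand $1/(4p_k)$ at $p_k$. Each atom has mass at least $\zeta$. For $k\ge1$, obtain $F_k$ by moving mass $\zeta$ from $p_{k-1}$ to $p_k$. This changes demand only on $(p_{k-1},p_k]$, and every price outside that interval now has regret at least $\zeta/2$.

Take $a^{m'}$ points $z_i$ at mutual $\rho'$-distance at least $1/a$, and independent uniform indices $k_i\in\{1,\dots,\kappa\}$. Set

$$F_x=F_0+\sum_i\big(1-(2a\rho'(x,z_i))^\beta\big)_+(F_{k_i}-F_0).$$

This satisfies (1), since $4\zeta a^\beta\le L_F$. Present each $z_i$ for $n$ consecutive rounds.

An offer in the perturbed interval contributes relative entropy at most $6\zeta^2$, and other offers contribute none. By Pinsker's inequality, averaged over $k_i$, the expected fraction of offers in that interval is at most $1/\kappa+\sqrt{3\zeta^2n/\kappa}\le0.6$. The regret is at least $ca^{m'}n^{2/3}$, which is the second term of $\Phi$ up to a factor depending on $m$. ∎

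### 7.2 Proof of Theorem 4

The arrival process will keep the seller's posterior about the current valuation level unchanged. Variation in $g$ then looks exactly like additional noise.

**Parameters.** Let $\Gamma=\lceil C_1\log T\rceil$. Choose a multiple $B$ of $4$ such that

$$b=(2\Gamma+1)\Gamma B^2\quad\text{and}\quad a=\lceil b^{1/m}\rceil\quad\text{satisfy}\quad(2a)^\beta\le B .$$

Since $m>2\beta$, we can take $B$ polylogarithmic in $T$. Put

$$a_0=\lceil R^{1/(m+\beta)}\rceil,\qquad s=\frac{R^{-\beta/(m+\beta)}}{C_2\Gamma B^2},$$

where $C_1,C_2$ are large constants. Let $Q=B^H$ be the largest power of $B$ not exceeding $1/(100s)$.

A hidden state $u\in\{0,\dots,Q-1\}$ has level $v(u)=s(u/Q-1/2)_+$. At price $p$, write $d_u=G(p-v(u))$, let $\bar d$ be the average of the $d_u$, and put $w=d_{Q-1}-d_0\le10s$.

**The constant instance.** Let valuations be i.i.d. copies of $Y+v(U)$, with $U$ uniform and independent of $Y$. This is a standard instance with constant $g$ and demand $\bar d$. Let $\Delta_0(p)$ be the regret of price $p$ in it, and call $p\in[0.21,0.72]$ *central*.

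Price $0.7$ earns $0.35$. At least half the states have level $0$, so price $0.7+z$ with $0\le z\le0.1$ earns at most $(0.7+z)(1/2-2.5z)\le0.35-1.25z$. At that price $w\le10z$, while $w=0$ on $[0.21,0.7]$. Prices below $0.21$ or above $0.8$ earn at most $0.21$. Therefore

$$w\le8\Delta_0(p)\ \text{ at central prices},\qquad w\le400s\,\Delta_0(p)\ \text{ elsewhere}. \tag{9}$$

**A chain that preserves the posterior.** Given $(u,p)$, we define a joint law for a *type*, an outcome and a next state.

At a noncentral price, the type is *restart* with probability $w$. A sale then has probability $(d_u-d_0)/w$, and the state is redrawn uniformly. Otherwise the type is *idle*: a sale has probability $d_0/(1-w)$, and the state stays.

At a central price, put $\theta=w/(10s)$. With probability $1-\theta$ the type is idle: a sale has probability $\bar d$, and the state stays. With probability $\theta$ the type is *step*. In that case set

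$$\tilde d_u=\bar d+\frac{d_u-\bar d}{\theta}\in[0.22,0.6],\qquad f_u=\sum_{u'\le u}(\bar d-\tilde d_{u'}).$$

Then $|f_u|\le10sQ\le0.1$ and $f_{-1}=f_{Q-1}=0$. For $0\le u\le Q-2$, a step uses these probabilities:

| Move | With a sale | Without a sale |
|---|---|---|
| $u\to u+1$ | $(0.1-f_u)/2$ | $(0.1+f_u)/2$ |
| $u+1\to u$ | $(0.1+f_u)/2$ | $(0.1-f_u)/2$ |

The remaining mass stays at the current state $u$, split so that the total sale probability is $\tilde d_u$. This is possible because moves use at most $0.2$ of either outcome's probability.

The chain has three properties.

- (P1) The overall sale probability from state $u$ is $d_u$, and the law of the type does not depend on $u$.
- (P2) If the state is uniform, the next state is uniform and independent of the type and outcome. For a step, the move kernel is symmetric, and the probability of a sale together with next state $u$ is $(\tilde d_u+f_u-f_{u-1})/Q=\bar d/Q$. The other cases are immediate.
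- (P3) Whatever the prices, steps follow the lazy reflecting walk that moves to each neighbor with probability $0.1$.

An *episode* ends at a restart or at its $Q^2$-th step.

**A random Hölder function.** Take $a_0^m$ trees of depth $H$ and arity $b$. A *depth-$k$ bin* is an integer interval $\{jB^{H-k},\dots,(j+1)B^{H-k}-1\}$ with $j\in\mathbb Z$. Each root has bin $\{0,\dots,Q-1\}$.

For a node of depth $k<H$, consider its bin and the $\Gamma$ depth-$k$ bins on each side. Together they contain $(2\Gamma+1)B$ bins of depth $k+1$. Assign $\Gamma B$ copies of each to the node's children, in an independent, uniformly random order. A leaf's bin is a single integer $u$. Give the leaf the value $g=0.45+v(u)$, clipping $u$ to $\{0,\dots,Q-1\}$. The noise is $Y-0.45$.

A cube of side $\ell$ contains $a^m$ subcubes of side $\ell/(2a)$ that are at least $\ell/(2a)$ apart. Use this with $a_0$ for the roots, and then recursively with $a$, to place the leaves in $[0,1]^m$. Two leaves whose last common ancestor has depth $k$ differ in value by at most $5\Gamma sB^{-k}$. The $\beta$-th power of their distance is at least $(2a_0)^{-\beta}B^{-k-1}$, which is larger by the choice of $s$. Leaves of different trees differ by at most $s\le(2a_0)^{-\beta}$. Thus $g$ is $(1,\beta)$-Hölder.

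**The arrivals.** Start from a uniform state. After each round, draw the type and next state from their conditional law given the state, price and outcome. Each episode uses a new tree.

Divide an episode's step counter $0,\dots,Q^2-1$ into depth-$k$ periods of length $B^{2(H-k)}$. At the start of a depth-$k$ period, for $k=1,\dots,H$ in order, select a child of the current depth-$(k-1)$ node. Choose it uniformly among the unused children whose bin contains the current state. Present the current leaf as the context. If no suitable child or no new tree exists, declare *failure* and freeze the context. Until failure, $g(x_t)=0.45+v(u)$ for the current state $u$, consistently with (P1).

We check that children are unlikely to run out. It suffices that in each period of depth $k<H$:

1. the walk stays within $\Gamma B^{H-k}$ of its starting point;
2. no depth-$(k+1)$ bin contains more than $\Gamma B$ of the $B^2$ starting points of subperiods.

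By (P3), the walk is a folded lazy walk on $\mathbb Z$. We extend it independently past the end of the episode. The maximal Hoeffding inequality bounds the failure probability of the first condition by $2e^{-\Gamma^2/2}$.

The $n$-step law on $\mathbb Z$ is unimodal with maximum at most $C/\sqrt n$, and each state is the image of two progressions of spacing $2Q$. So the folded transition probabilities are at most $C/\sqrt n$ for $n\le Q^2$. From any start, a given bin thus contains at most $1+\sum_{j<B^2}C/\sqrt j\le CB$ subperiod starting points in expectation. Iterating Markov's inequality with the strong Markov property bounds the probability of exceeding $\Gamma B$ by $2e^{-c\Gamma}$.

There are polynomially many episodes, periods and bins. For large $C_1$, children therefore run out with probability at most $1/16$.

**Indistinguishability.** Define an *ideal* process with the same hidden chain and outcomes. In it, each new node is uniform among all unused children, regardless of bins, and the context freezes if the trees run out.

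In the actual process, given the past and the bins of used nodes, the bins of unused children remain in uniformly random order. So the chosen child is uniform among the unused children, whichever available bin is requested. Averaging over $g$, the two processes can be coupled to agree until failure.

In the ideal process, (P2) shows by induction that the state is uniform given the past contexts, prices, outcomes and types, and the current context and price. Hence a sale has conditional probability $\bar d$, and the law of the type given the price and outcome is fixed. An arrival process for the constant instance can draw types from that law and select nodes in the ideal way. **The seller's observations in the ideal process therefore have exactly the law of the constant instance with reactive contexts.**

By hypothesis, $\mathbb E\sum_t\Delta_0(p_t)\le R$ in the ideal process. By (9), it has at most $400sR$ restarts and $R/s$ steps in expectation. As $Q\ge1/(100sB)$, the expected number of completed episodes is at most $CB^2sR\le a_0^m/16$. So trees run out with probability at most $1/16$, and the total failure probability is at most $1/8$.

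**The regret.** A uniform state has level $0$ with probability at least $1/2$, and level at least $s/4$ with probability $1/4$. In each ideal round, the price is therefore at least $s/8$ away from $0.7+v(u)$ with probability at least $1/4$. Subtracting the failure probability and applying (8) gives

$$\mathbb ER_T\ge T\Big(\frac14-\frac18\Big)\frac{s}{48}$$

in the actual process. Some realization of $g$ attains this bound. ∎

## 8 Extensions and limitations

**Several candidate representations.** Proposition 2 accepts any list of designs. A seller with $k$ candidate pairs $(\rho,\rho')$ can merge their lists and compete with the best pair, at a factor $k^2$. The other pairs need satisfy no assumption. In particular, the seller need not know which of the listed feature sets governs the noise.

**Smooth drift.** Appending $t/T$ to the context covers Hölder drift in the level, the noise law, or both. Under the maximum metric, this adds one to the corresponding doubling dimensions.

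**Limitations.** The logarithmic powers and constants are large, so these are statements about rates, and we report no experiments. The price range and a bound on the diameter are assumed known. Regularity is required uniformly over the observed contexts, so a few outliers can force a finer design.

## 9 Conclusion and open problems

Sharing demand across contexts lowers the cost of a cell from $\epsilon^{-2}$ to $\epsilon^{-1}$. When arrivals are fixed in advance, the seller obtains this gain wherever it is available, without knowing the smoothness or whether sharing holds. When arrivals react to prices, the seller must choose an exploration budget.

Two questions about reactive contexts remain open. Theorem 4 needs $m>2\beta$, which leaves the frontier undetermined for $m=1$ and $\beta\ge1/2$. For context-dependent noise, we have proved Theorem 2 tight only at the minimax budget.

## References

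[1] Liz Lemma Future Detective. Intrinsic-VAPE: Contextual dynamic pricing on doubling metrics with cross-learned demand. January 2026.

[2] M. Tullii, S. Gaucher, N. Merlis, V. Perchet. Improved algorithms for contextual dynamic pricing. NeurIPS 2024. arXiv:2406.11316.

[3] R. Kleinberg, T. Leighton. The value of knowing a demand curve. FOCS 2003.

[4] X. Gong, W. You, J. Zhang. Minimax optimality in contextual dynamic pricing with general valuation models. *Operations Research*. arXiv:2406.17184.

[5] J. Xu, Y.-X. Wang. Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609, 2026.

[6] N. Chen, G. Gallego. Nonparametric pricing analytics with customer covariates. *Operations Research*, 2021.

[7] P. Rigollet, A. Zeevi. Nonparametric bandits with covariates. COLT 2010.

[8] A. Locatelli, A. Carpentier. Adaptivity to smoothness in X-armed bandits. COLT 2018.

[9] H. Hadiji. Polynomial cost of adaptation for X-armed bandits. NeurIPS 2019.

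[10] Y. Gur, A. Momeni, S. Wager. Smoothness-adaptive contextual bandits. *Operations Research*, 2022.

[11] T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS 2021.

[12] I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 1993.

[13] R. Anderson, H. Woll. Algorithms for the certified Write-All problem. *SIAM Journal on Computing*, 1997.

[14] A. Pacchiano, C. Dann, C. Gentile, P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. Preprint, 2020.

[15] C.-Y. Wei, C. Dann, J. Zimmert. A model selection approach for corruption robust reinforcement learning. ALT 2022.

[16] D. Foster, A. Krishnamurthy, H. Luo. Model selection for contextual bandits. NeurIPS 2019.

[17] O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

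[18] O. Shayevitz, M. Feder. Optimal feedback communication via posterior matching. *IEEE Transactions on Information Theory*, 2011.
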